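# Honest confidence bands of root-n width for stationary densities of ARMA processes with an autoregressive part

Claude

*Autonomous unpublished manuscript*

We construct confidence sets for the stationary law of a causal and invertible ARMA process. They keep their level for every sample size, every parameter in a given compact set, and every innovation distribution whose fourth moment obeys a given bound, including discrete and singular ones. If the process is not a finite moving average and the innovations have a density, however rough, the sets have diameter $O_p(n^{-1/2})$ in $L_1$ and $C_0(\mathbb R)$. For levels above 1/2 this order cannot be improved, and at finite moving averages no honest set shrinks at all. The upper bound extends to continuous innovation distributions with a Hölder continuous component. We also show that, for almost all parameters of a model with positive autoregressive order, every continuous innovation distribution with a logarithmic moment yields a Hölder continuous stationary density.

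*AMS subject classifications.* 62G15, 62G07, 62M10, 28A80.

*Key words and phrases.* Honest confidence set, semiparametric model, singular innovations, Fourier decay, Bernoulli convolution.

## 1. Introduction

A confidence band for a density rests on prior knowledge of its smoothness. For independent observations this cannot be avoided, because no sample distinguishes a smooth law from suitable discrete ones (Donoho, 1988). The width of an honest band is then governed by the roughest densities admitted (Low, 1997), unless one adds conditions such as those of Giné and Nickl (2010).

Time series driven by independent innovations have more structure. Their stationary density is a convolution, and it can be estimated at the rate $n^{-1/2}$ by a mechanism found by Frees (1994). Saavedra and Cao (1999) treat first-order moving averages. Schick and Wefelmeyer (2004) prove functional limit theorems in $L_1$ and $C_0(\mathbb R)$, and efficiency, for moving averages of any finite order. Invertible linear processes are covered by Schick and Wefelmeyer (2007), and nonlinear models by Truquet (2019). These results assume an innovation density with some smoothness, and they are asymptotic statements about a fixed model. They leave open whether an accuracy of $n^{-1/2}$ can be *guaranteed* from the data.

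We answer this question for ARMA processes. We require coverage for every $n$, all parameters in a compact set, and all innovation distributions with fourth moment at most $K$. The stationary law need not even have a density. Suppose the true innovations happen to have a density and a fourth moment below $K$. Then there are exactly two cases.

- If the process is a finite moving average, every honest set of level $1-\alpha$ contains two mutually singular laws with probability at least $1-2\alpha$.
- For every other ARMA process in the model, one and the same honest set has diameter $O_p(n^{-1/2})$ in $L_1$ and in the sup-norm.

In the second case a finite sample certifies that a bounded continuous density exists.

The reason is that the stationary characteristic function is an infinite product. A sample of size $n$ says little about a single factor at a very high frequency. But about $\log t$ factors are active at frequency $t$, and the sample can show, simultaneously for all $t$, that a fixed fraction of them stay away from the unit circle. This certifies power decay with some small exponent. Such decay is far from integrability. We close the gap with an inequality, Lemma 2, that holds throughout a weak neighborhood of any continuous innovation distribution.

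The same inequality gives a result on random series. For finitely supported $\varepsilon_j$, absolute continuity of $\sum\rho^j\varepsilon_j$ is the problem of Bernoulli convolutions; see Erdős (1939, 1940), Solomyak (1995), Hochman (2014) and Shmerkin (2014). General distributions are studied by Watanabe (2000, 2012). We show that, for $\rho$ outside one set of Hausdorff dimension zero, every continuous distribution with a logarithmic moment gives a Hölder continuous density. We have not found this in the literature.

Several ideas are borrowed. Combining power decay with full correlation dimension is due to Shmerkin (2014, Lemma 2.1). The counting in Lemma 4 goes back to Erdős (1940) and Kahane (1971). The use of local variances at a random scale follows Hochman (2014). For finitely supported distributions, Tsujii (2015) bounds the set of frequencies where the Fourier transform is large. The cancellation exploited in Lemma 2 is akin to that in Dyatlov and Jin (2018). That randomness helps to make self-similar measures smooth is known from Peres, Simon and Solomyak (2006).

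We now fix the model. We observe $X_1,\dots,X_n$ from the stationary solution of
$$X_l-\vartheta_1X_{l-1}-\dots-\vartheta_pX_{l-p}=\varepsilon_l+\vartheta_{p+1}\varepsilon_{l-1}+\dots+\vartheta_m\varepsilon_{l-q},\qquad m=p+q. \tag{1.1}$$
The innovations are i.i.d. with distribution $F$, not necessarily centered. For $\tau\in\mathbb R^m$ put
$$A_\tau(z)=1-\sum_{j=1}^p\tau_jz^j,\qquad B_\tau(z)=1+\sum_{j=1}^q\tau_{p+j}z^j,\qquad \frac{B_\tau(z)}{A_\tau(z)}=\sum_{j\ge0}a_j(\tau)z^j .$$
The parameter $\vartheta$ lies in a known compact set $\Theta$ on which neither polynomial vanishes in the closed unit disk. Common factors and vanishing coefficients are allowed, so the model may contain white noise. We say that $\vartheta$ has an *autoregressive part* if $B_\vartheta/A_\vartheta$ is not a polynomial. Let $\mathcal F$ be the set of all distributions with fourth moment at most a known constant $K$.

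Write $\varphi_G$ for the characteristic function of $G$. The stationary law $Q_{\tau,G}$ under $(\tau,G)$ has characteristic function
$$\psi_{\tau,G}(t)=\prod_{j\ge0}\varphi_G(a_j(\tau)t).$$
If two laws have densities $g,\tilde g$ in $C_0(\mathbb R)$, put $\|Q-\tilde Q\|=\|g-\tilde g\|_1+\|g-\tilde g\|_\infty$. Otherwise put $\|Q-\tilde Q\|=\infty$.

Coverage will need nothing beyond $(\vartheta,F)\in\Theta\times\mathcal F$. For the diameter we assume that $F$ is continuous and that one of the following holds.

**(A)** The parameter $\vartheta$ has an autoregressive part, and $F=\lambda F_1+(1-\lambda)F_2$ for some $\lambda\in(0,1]$ and distributions $F_1,F_2$, where $F_1$ has a Hölder continuous distribution function.

**(B)** The set $\Theta$ is *non-resonant*: for some $N$ and all $\tau\in\Theta$,
$$\sum_{j\ge0}\big(1-\cos(a_j(\tau)t)\big)\ge N^{-1}\log t-N,\qquad t\ge1. \tag{1.2}$$

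The decomposition in (A) exists whenever $F$ has a density, and also for the Cantor distribution. We may take $F_1$ to live on an interval of length one. If $p\ge1$, then (B) can be achieved by deleting from $\Theta$ a set of arbitrarily small Lebesgue measure (Lemma 5). A single parameter $\vartheta$ is called non-resonant if $\{\vartheta\}$ is.

Section 2 establishes existence of the stationary density, and Section 3 treats the residuals. Section 4 contains the confidence sets and the main result, Theorem 2. Section 5 gives lower bounds. The letters $c,C$ denote positive constants that may change, but depend neither on $n$ nor on the competing model $(\tau,G)$. Where measurability is in doubt, coverage refers to inner probability and all other statements to outer probability.

## 2. Existence of the stationary density

Define
$$\frac{A_\tau(z)B_\vartheta(z)}{B_\tau(z)A_\vartheta(z)}=1+\sum_{s\ge1}c_s(\tau)z^s,\qquad d(\tau)=\Big(\sum_{s\ge1}c_s(\tau)^2\Big)^{1/2}.$$
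Let $\tilde c_s(\tau)$ be the coefficients of the reciprocal series. By compactness and Cauchy's estimates there is an $r<1$ such that the $s$-th coefficients of these series, and of $B_\tau/A_\tau$, $A_\tau/B_\tau$ and $1/B_\tau$, are bounded by $Cr^s$ and are Lipschitz in $\tau$ with constant $Cr^s$. The polynomial $A_\tau B_\vartheta-B_\tau A_\vartheta$ has coefficients of order $d(\tau)$. Dividing it by $B_\tau A_\vartheta$, $A_\tau B_\vartheta$ and $A_\tau A_\vartheta$ gives
$$|c_s(\tau)|+|\tilde c_s(\tau)|+|a_s(\tau)-a_s(\vartheta)|\le Cd(\tau)r^s,\qquad s\ge1. \tag{2.1}$$

An autoregressive part provides coefficients at every scale.

**LEMMA 1.** *Let $\vartheta$ have an autoregressive part. There are $d_1>0$ and an integer $L\ge2$ such that, for each $\tau$ in $\Theta_1=\{\tau\in\Theta:d(\tau)\le d_1\}$, the numbers $|a_j(\tau)|$ include numbers $b_0,b_1,\dots$ with*
$$2L^{-i-1}\le b_i\le L^{-i}. \tag{2.2}$$

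**PROOF.** It suffices to find $c>0$ such that every interval $[cx,x]$ with $0<x\le1$ contains some $|a_j(\tau)|$. By compactness we need only do this for $\tau$ near a given $\tau_0$ with $d(\tau_0)=0$.

Let $p_0\ge1$ be the degree of $A_{\tau_0}$, and let $R$ exceed the moduli of its zeros. For $\tau$ near $\tau_0$, the polynomial $A_\tau$ has exactly $p_0$ zeros in $|z|\le R$, close to those of $A_{\tau_0}$. Moving the contour in Cauchy's formula to $|z|=R$ gives $a_j(\tau)=a_j^*+O(R^{-j})$ uniformly, where $a_j^*$ is the contribution of these zeros.

The sequence $a_j^*$ solves a recursion of order $p_0$ with coefficients close to those of $A_{\tau_0}$. Solving it backwards shows that $N_j=\max_{0\le i<p_0}|a^*_{j+i}|$ satisfies $N_j\le C_1N_{j+1}$, with $C_1$ depending on $\tau_0$ only. Also $N_0$ is continuous in $\tau$, and it is positive at $\tau_0$ because $B_{\tau_0}/A_{\tau_0}=B_\vartheta/A_\vartheta$ is not a polynomial.

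Take $R\ge2C_1$. From some fixed index on, $M_j=\max_{0\le i<p_0}|a_{j+i}(\tau)|$ then lies in $[N_j/2,2N_j]$. So from this index on, $M_j$ starts above a positive constant, decreases by at most a factor $4C_1$ in each step, and tends to zero. The claim follows. □

The next lemma is the main analytic tool.

**LEMMA 2.** *Let $F$ be continuous, $L\ge2$ an integer and $\kappa>0$. There are $\delta>0$, $k_0$ and a weak neighborhood $\mathcal U$ of $F$ such that*
$$I:=\int_0^{L^k}\prod_{i=0}^{k-1}\big(|\varphi_G(b_it)|\vee\delta\big)^{1/2}\,dt\le L^{\kappa k}$$
*for all $G\in\mathcal U$, all $k\ge k_0$ and all $b_i$ satisfying (2.2).*

**PROOF.** Otherwise $I>L^{\kappa k}$ along a sequence with $\delta\to0$, $k\to\infty$ and $G\to F$ weakly. All limits below are taken along this sequence.

Let $T$ have density proportional to the integrand on $[0,L^k)$. Let $J$ be independent of $T$ and uniform on $\{0,\dots,k-1\}$. Write $H_i$ for the entropy of $\lfloor T/L^i\rfloor$. The differential entropy of $T$ equals $\log I-\frac k2E\log(|\varphi_G(b_JT)|\vee\delta)$, and it is at most $H_0\le k\log L$. Hence
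$$H_0\ge\kappa k\log L,\qquad -E\log\big(|\varphi_G(b_JT)|\vee\delta\big)\le2\log L. \tag{2.3}$$

For $l\ge0$ let $\mathcal A_l$ be the $\sigma$-field generated by $J$ and $\lfloor T/L^{J+l}\rfloor$. These $\sigma$-fields decrease in $l$. Let $\tilde G$ be the distribution with characteristic function $|\varphi_G|^2$, and put
$$W_l=L^{-2(J+l)}\operatorname{Var}(T\mid\mathcal A_l),\qquad Y_l(z)=E[e^{\mathrm ib_JTz}\mid\mathcal A_l],\qquad \mathcal E_l=\int E|Y_l(z)|^2\,\tilde G(dz).$$
Then $0\le W_l\le1$, and $\mathcal E_l$ is nonincreasing in $l$. Pass to a subsequence along which each $\mathcal E_l$ has a limit $\mathcal E_l^*$ and the law of $W_0$ has a weak limit $\Pi$. The laws of $J$ and $J+l$ merge in total variation, so each $W_l$ has the limit law $\Pi$. We show that $\Pi$ is the point mass at zero, and then that this contradicts (2.3).

*Step 1.* For $s\le l$ and $v,v'>0$,
$$\limsup P(W_s\le v',\,W_l\ge v)\le\Pi((0,v']). \tag{2.4}$$
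Indeed, $E[W_s\mid\mathcal A_l]\le L^{2l}W_l$. Thus every weak limit point $(W,W')$ of $(W_s,W_l)$ satisfies $E[W\mathbf 1\{W'<x\}]\le L^{2l}x$ for all $x>0$, so that $W=0$ almost surely on $\{W'=0\}$. As $W$ and $W'$ have the same law, the events $\{W=0\}$ and $\{W'=0\}$ agree almost surely. The portmanteau theorem gives (2.4).

*Step 2.* Fix $\eta\in(0,1)$ and choose $l$ with $\mathcal E_l^*-\inf_j\mathcal E_j^*<\eta^2$. Partition the line into intervals of length $\eta L^{-l}$. Independently of $(T,J)$, pick an interval according to $\tilde G$, and draw $Z,Z'$ independently from $\tilde G$ conditioned on it. Both variables have law $\tilde G$. Define $S\ge l$ by $L^{-S-1}<|Z-Z'|\le L^{-S}$, with $S=\infty$ if $Z=Z'$. Since $\tilde G$ converges to a continuous law, $(Z,Z')$ converges to a law without mass on the diagonal. We can therefore fix $l'\ge l$ with $\limsup P(S>l')\le\eta$.

Put $\xi=\exp(\mathrm ib_JT(Z-Z'))$. Given $\mathcal A_l$, $Z$ and $Z'$, this variable oscillates by at most $\eta$. Hence $|Y_l(Z)-\xi Y_l(Z')|\le\eta$. Moreover $E|Y_l(Z)-Y_{l'}(Z)|^2=\mathcal E_l-\mathcal E_{l'}\le\eta^2$ eventually, and the same holds with $Z'$. So eventually
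$$E|Y_{l'}(Z)-\xi Y_{l'}(Z')|^2\le9\eta^2 .$$

On $\{S=s\}$ with $s\le l'$, condition on $\mathcal A_s$, $Z$ and $Z'$. Then both values of $Y_{l'}$ are constant. The phase of $\xi$ ranges over an interval of length at most one and has variance at least $L^{-4}W_s$. Since $1-\cos x\ge x^2/4$ on $[-1,1]$, the conditional variance of $\xi$ is at least $L^{-4}W_s/2$. Consequently
$$E\big[|Y_{l'}(Z')|^2\,W_S\,\mathbf 1\{S\le l'\}\big]\le18L^4\eta^2. \tag{2.5}$$

*Step 3.* Suppose $\Pi((v,1])>0$ for some $v>0$, and let $B=\{W_{l'}>v\}\in\mathcal A_{l'}$. We have $\liminf P(B)\ge\Pi((v,1])$. By (2.3) and Markov's inequality, the lower limit of $E[\mathbf 1_B|\varphi_G(b_JT)|^2]$ is therefore at least a positive constant that does not depend on $\eta$ or $l'$.

This expectation equals $E[\mathbf 1_BY_{l'}(Z')]$. Split it according to whether $S>l'$, or $S\le l'$ and $W_S\le v'$, or neither. By (2.4), (2.5) and the independence of $S$ and $(T,J)$, its upper limit is at most
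$$\eta+\Pi((0,v'])+(18L^4/v')^{1/2}\eta .$$
This is arbitrarily small if we choose first $v'$ and then $\eta$. Hence $\Pi$ is the point mass at zero.

*Step 4.* Fix an integer $R$. As $H_i=0$ for $i\ge k$ and $H_i\ge H_0-i\log L$, the conditional entropy of $\lfloor T/L^J\rfloor$ given $\mathcal A_R$ is
$$\frac1k\sum_{i<k}(H_i-H_{i+R})=\frac1k\sum_{i<R}H_i\ge R\kappa\log L-o(1).$$
The conditional variance of this variable is at most $2L^{2R}W_R+1/2$. An integer-valued variable with variance $V$ has entropy at most $\frac12\log(2\pi e(V+1/12))$. By Jensen's inequality and $EW_R\to0$, we obtain $R\kappa\log L\le\frac12\log(2\pi e)$. This is false for large $R$. □

We measure Fourier decay by
$$D(t,\tau,G)=\sum_{j\ge0}\big(1-|\varphi_G(a_j(\tau)t)|^2\big),\qquad \sigma(\tau,G)=1\wedge\inf_{t\ge2}\frac{D(t,\tau,G)}{\log t},$$
and we bound $|\psi_{\tau,G}|$ by
$$\Psi_{\tau,G}(t)=\prod_{j\ge0}\big(|\varphi_G(a_j(\tau)t)|\vee\delta\big).$$

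**LEMMA 3.** *Let $F$ be continuous, let $\vartheta$ have an autoregressive part, and let $0<\sigma_0\le1$ and $\beta=\sigma_0/16$. There are $\delta_0>0$, $C$ and a weak neighborhood $\mathcal U$ of $F$ with the following property. If $\delta\le\delta_0$, $\tau\in\Theta_1$, $G\in\mathcal U$ and $\sigma(\tau,G)\ge\sigma_0$, then the supremum and the integral of $(1+|t|)^\beta\Psi_{\tau,G}(t)$ are at most $C$.*

**PROOF.** For $\delta\le1/2$ and $x\in[0,1]$ we have $x\vee\delta\le\exp(-3(1-x^2)/8)$. So $\Psi=\Psi_{\tau,G}$ satisfies $\Psi(t)\le|t|^{-6\beta}$ for $|t|\ge2$, and hence $|t|^\beta\Psi(t)\le|t|^{-2\beta}\Psi(t)^{1/2}$. By Lemmas 1 and 2 with $\kappa=\beta$, the integral of the last function over $[L^{k-1},L^k]$ is at most $CL^{-\beta k}$. Sum over $k$. □

It remains to see when $\sigma$ is positive. The next two lemmas correspond to (A) and (B).

**LEMMA 4.** *Let $F_1$ live on an interval of length one and have a Hölder continuous distribution function. There are $\kappa,c>0$ and $k_1$ such that*
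$$F_1\Big\{x:\ \sum_{i=0}^k\big(1-\cos(b_itx-\omega_i)\big)\le\kappa k\Big\}\le e^{-ck}$$
*for all $k\ge k_1$, $t\in[L^{k-1},L^k]$, real $\omega_i$, and $b_i$ satisfying (2.2).*

**PROOF.** Write $b_itx-\omega_i=2\pi N_i+r_i$ with integers $N_i$ and $|r_i|\le\pi$. For $x$ in the set in question, at most $\kappa'k$ indices have $|r_i|>L^{-2}$, where $\kappa'=\kappa/(1-\cos L^{-2})$.

Since $b_kt\le1$, the integer $N_k$ takes at most two values on the support of $F_1$. Since $b_i/b_{i+1}\le L^2$, at most $L^2+2$ values of $N_i$ are compatible with a given $N_{i+1}$. Only one is possible if $|r_i|,|r_{i+1}|\le L^{-2}$. So $N_0$ takes at most
$$2(L^2+2)^{2\kappa'k}\sum_{j\le\kappa'k}\binom{k+1}j$$
values. The exponential growth rate of this number tends to zero with $\kappa$. Each value of $N_0$ confines $x$ to an interval of length at most $\pi L^{2-k}$. Such an interval has $F_1$-measure at most $CL^{-\gamma k}$, where $\gamma$ is the Hölder exponent. □

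**LEMMA 5.** (a) *If $F$ is continuous and (B) holds, then $\sigma(\tau,G)$ is bounded away from zero for $\tau\in\Theta$ and $G$ in a weak neighborhood of $F$.*

(b) *If $p\ge1$, almost every causal and invertible parameter is non-resonant, and $\Theta$ has non-resonant compact subsets whose complements in $\Theta$ have arbitrarily small measure. For $(p,q)=(1,0)$ the exceptional parameters form a set of Hausdorff dimension zero.*

**PROOF.** (a) With $\tilde G$ as in Lemma 2, we have $D(t,\tau,G)=\int\sum_j(1-\cos(a_j(\tau)tz))\,\tilde G(dz)$. For some $h>0$ and all $G$ near $F$, we have $\tilde G\{|z|>h\}\ge1/2$. So (1.2) gives $D\ge c\log t$ for large $t$. For the remaining $t\ge2$ use the term $j=0$, noting that $|\varphi_F|<1$ away from zero.

(b) We use Proposition 2.3 of Shmerkin (2014) for real $\rho$ and Theorem D(i) of Shmerkin and Solomyak (2016) for non-real $\rho$. They state in particular that, for all $\rho$ in the punctured unit disk outside a set of Hausdorff dimension zero, there are $C,\gamma>0$ with
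$$\prod_{j\ge0}\Big|\frac23+\frac13e^{\mathrm i\operatorname{Re}(z\rho^j)}\Big|\le C|z|^{-\gamma}.$$
Here $z\neq0$ is real if $\rho$ is real, and complex otherwise. As $|\frac23+\frac13e^{\mathrm ix}|\ge e^{-(1-\cos x)}$, this yields
$$\sum_{j\ge0}\big(1-\cos\operatorname{Re}(z\rho^j)\big)\ge\gamma\log|z|-C. \tag{2.6}$$
This settles the case $(p,q)=(1,0)$.

In general, simple zeros are smooth local coordinates for a polynomial. So for almost all $\tau$ we have $a_j(\tau)=\operatorname{Re}(z_0\rho^j)+O(\rho_2^j)$, where $z_0\ne0$, $0<\rho_2<|\rho|$, and $\rho$ satisfies (2.6). Let $j_0$ be the first index with $t\rho_2^{j_0}\le1$. Keeping only the terms $j\ge j_0$, we see that the sum in (1.2) is at least
$$\gamma\log|tz_0\rho^{j_0}|-C\ge c\log t-C.$$
Finally, the subsets of $\Theta$ on which (1.2) holds are compact and increase with $N$. □

**THEOREM 1.** *Let $F$ be continuous with $\int\log(1+|x|)\,F(dx)<\infty$. Suppose that (A) holds or that $\vartheta$ is non-resonant. Then $\sigma(\vartheta,F)>0$, and the stationary law has a Hölder continuous density in $C_0(\mathbb R)$.*

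**PROOF.** For every distribution $G$,
$$1-|\varphi_G(u)|^2\ge1-|\varphi_G(u)|=\int\big(1-\cos(ux-\arg\varphi_G(u))\big)\,G(dx). \tag{2.7}$$
Under (A), Lemmas 1 and 4 therefore give $D(t,\vartheta,F)\ge c\log t$ for large $t$. The term $j=0$ covers the remaining $t\ge2$. If $\vartheta$ is non-resonant, it has an autoregressive part, and Lemma 5(a) applies with $\Theta=\{\vartheta\}$. In both cases $\sigma(\vartheta,F)>0$. Lemma 3 now shows that $(1+|t|)^\beta|\psi_{\vartheta,F}(t)|$ is integrable, and Fourier inversion completes the proof. □

**REMARK 1.** Continuity of $F$ alone does not suffice. Take $X_l=X_{l-1}/2+\varepsilon_l$ with innovations distributed as $\sum_{i\ge0}2^{-n_i}\xi_i$. Here $n_0<n_1<\cdots$ are nonnegative integers, and the $\xi_i$ are independent Bernoulli variables with success probability $\lambda\in(0,1/2)$. Then $F$ is continuous. The variable $X_0$ is distributed as $\sum2^{-n_i}S_i$, with independent copies $S_i$ of $\sum2^{-j}\xi_j$. Their characteristic function $\chi$ has no zeros, and $\chi(2\pi2^k)=\chi(\pi)$ for $k\ge0$.

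By the Riemann–Lebesgue lemma and the Jessen–Wintner law of pure types, each partial sum $\sum_{i\le I}2^{-n_i}S_i$ is singular. Choose a compact null set to which it gives mass at least $1-2^{-I}$. Then choose $n_{I+1}$ so large that the $2^{2-n_{I+1}}$-neighborhood of this set has Lebesgue measure at most $2^{-I}$. The resulting stationary law is singular.

If instead $n_i=i$, then (A) holds and $|\psi_{\vartheta,F}(2\pi2^k)|=c|\chi(\pi)|^k$. Since $|\chi(\pi)|\to1$ as $\lambda\to0$, the best Hölder exponent in Theorem 1 can be arbitrarily small. □

## 3. Properties of the residuals

From now on $F\in\mathcal F$. For $\tau\in\Theta$ and $y\in\mathbb R^m$, define residuals $\hat\varepsilon_l=\hat\varepsilon_l(\tau,y)$, $l=1,\dots,n$, by solving (1.1) for the innovations, with $\tau$ in place of $\vartheta$ and $y$ in place of the unobserved vector
$$Y=(X_0,\dots,X_{1-p},\varepsilon_0,\dots,\varepsilon_{1-q}).$$
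Thus $\hat\varepsilon_l(\vartheta,Y)=\varepsilon_l$. We restrict $y$ to a fixed ball $|y|\le y_0$. Let $\hat F_{\tau,y}$ be the empirical distribution of the residuals, and set
$$\hat\Gamma(u,\tau,y)=\frac1n\sum_{l=m+1}^n(1,\hat\varepsilon_l,\hat\varepsilon_{l-1},\dots,\hat\varepsilon_{l-m})\,e^{\mathrm iu\hat\varepsilon_l}.$$
The stationary counterparts are $\varepsilon_l(\tau)=\varepsilon_l+\sum_{s\ge1}c_s(\tau)\varepsilon_{l-s}$ and
$$\Gamma(u,\tau)=E\big[(1,\varepsilon_0(\tau),\dots,\varepsilon_{-m}(\tau))\,e^{\mathrm iu\varepsilon_0(\tau)}\big].$$
Put $w(u)=\log^4(e+|u|)$ and $\|h\|_w=\sup_u|h(u)|/w(u)$.

**LEMMA 6.** *There is a constant $C_0$, depending only on $\Theta$, $K$ and $y_0$, such that for all $n$,*
$$E\sup_{\tau\in\Theta,\,|y|\le y_0}\|\hat\Gamma(\cdot,\tau,y)-\Gamma(\cdot,\tau)\|_w\le C_0n^{-1/2}.$$

**PROOF.** All constants in this proof depend only on $\Theta$, $K$ and $y_0$. Fix an integer $k\ge1$ and restrict $u$ to $|u|\le T=e^k$. We bound the expected unweighted supremum by $Ck^2n^{-1/2}$. Summation over $k$ with weights $k^{-4}$ then gives the result.

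The variables $\zeta_l=1+\sum_{s\ge0}r^{s/2}|\varepsilon_{l-s}|$ have bounded fourth moments. The sequences $\hat\varepsilon_l$ and $\varepsilon_l(\tau)$ solve the same recursion, so they differ by at most $Cr^l\zeta_0$. Replacing the former by the latter changes the $l$-th summand by at most $C\min(1,Tr^l)$ in expected supremum. At a cost of $Ck/n$ we may thus work with the average of the stationary summands $h_1,\dots,h_n$.

Let $h_l^N$ be $h_l$ with all series $\varepsilon_j(\tau)$ cut off after lag $N$, and let $h_l^{-1}=0$. The difference $h_l^N-h_l^{N-1}$ depends on $N+m+1$ consecutive innovations. It is bounded by $C\min(\zeta_l,Tr^{N/2}\zeta_l^2)$, and it is Lipschitz in $(u,\tau)$ with constant $CT\zeta_l^2$. The class of these differences therefore has an envelope of $L_2$-norm at most $\delta_N=C\min(1,Tr^{N/2})$, and $L_2$-bracketing numbers at most $(CT^2/x)^{m+1}$ at radius $x$.

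Split the indices into residue classes modulo $N+m+1$. Within each class the terms are i.i.d., and the expected supremum of the empirical process is at most a constant times the bracketing entropy integral (van der Vaart, 1998, Corollary 19.35). The centered average of the $N$-th differences hence has expected supremum at most
$$C\Big(\frac{N+m+1}n\Big)^{1/2}\delta_N\,(k+N)^{1/2}.$$
The sum over $N$ is at most $Ck^2n^{-1/2}$. □

Lemma 6 is uninformative at frequencies with $w(u)\ge n^{1/2}$. The next lemma reaches all frequencies.

**LEMMA 7.** *Under (A) there is a $\sigma_1>0$ such that, with probability tending to one,*
$$\sigma(\tau,\hat F_{\tau,y})\ge\sigma_1\qquad\text{for all }\tau\in\Theta_1,\ |y|\le y_0 .$$

**PROOF.** Generate the innovations from the mixture in (A), and call $l$ *marked* if $\varepsilon_l$ was drawn from $F_1$. Let $\Omega_n$ be the event that at least $\lambda n/2$ of the indices $1,\dots,n$ are marked and that $\max_{1\le l\le n}|X_l|\le n$. Then $P(\Omega_n)\to1$.

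Fix $k\ge k_1$, $t\in[L^{k-1},L^k]$, $\tau\in\Theta_1$, $y$, and phases $\omega_0,\dots,\omega_k$. Take the $b_i$ that belong to $\tau$ in Lemma 1. Call $l$ *bad* if it is marked and
$$\sum_{i=0}^k\big(1-\cos(b_it\hat\varepsilon_l-\omega_i)\big)\le\kappa k .$$
The difference $\hat\varepsilon_l-\varepsilon_l$ is a function of the innovations before time $l$, so conditionally on the past it only shifts the phases. By Lemma 4, the conditional probability that $l$ is bad is at most $e^{-ck}$. The probability of $\lambda n/4$ or more bad indices is therefore at most $2^ne^{-ck\lambda n/4}$.

On $\Omega_n$, the residuals are bounded by $Cn$ and are Lipschitz in $(\tau,y)$ with constant $Cn$. Hence $D(t,\tau,\hat F_{\tau,y})$ is Lipschitz in $(t,\tau,y)$ with constant $CnL^k$. Choose a deterministic net of at most $(CnL^{2k})^{2m+1}$ points that determines this function up to an error of one. Let each phase run through a grid of mesh $\kappa/4$ in $[0,2\pi]$. For a sufficiently large fixed $k_2$,
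$$\sum_{k\ge k_2}(CnL^{2k})^{2m+1}\,C^k\,2^ne^{-ck\lambda n/4}\to0\qquad\text{as }n\to\infty .$$
So with probability tending to one, at least $\lambda n/4$ indices are marked and not bad, for all $k\ge k_2$, all net points and all grid phases.

Apply (2.7) to $G=\hat F_{\tau,y}$ and $u=b_it$, and round the arguments to the grid. Rounding changes each sum over $i$ by at most $\kappa k/2$. Thus $D\ge\lambda\kappa k/8$ on the net, and $D\ge\lambda\kappa k/8-1$ off it. This settles all $t$ beyond a fixed bound.

For the remaining $t\ge2$, Lemma 6 shows that $|\varphi_G(t)|\le|Ee^{\mathrm it\varepsilon_0(\tau)}|+o_p(1)\le|\varphi_F(t)|+o_p(1)$, uniformly in $(t,\tau,y)$. Since $F$ is not a lattice distribution, the term $j=0$ of $D$ is bounded away from zero there. □

## 4. Confidence sets for the stationary law

Fix $\alpha\in(0,1)$. Choose $y_0$ such that $P(|Y|>y_0)\le\alpha/3$ throughout $\Theta\times\mathcal F$, and let $C_0$ be as in Lemma 6. For independent $\xi_0,\dots,\xi_m$ with distribution $G$, put
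$$\Gamma_G(u)=E\big[(1,\xi_0,\dots,\xi_m)\,e^{\mathrm iu\xi_0}\big].$$
We *accept* a model $(\tau,G)\in\Theta\times\mathcal F$ if, for some $y$ with $|y|\le y_0$,
$$\|\hat\Gamma(\cdot,\tau,y)-\Gamma_G\|_w\le\frac{3C_0}{\alpha}\,n^{-1/2}\qquad\text{and}\qquad\sigma(\tau,G)\ge\frac\alpha3\,\sigma(\tau,\hat F_{\tau,y}). \tag{4.1}$$
The first condition asks that the residuals resemble an independent sample from $G$. The second asks that the model have at least a fixed fraction of the Fourier decay seen in the residuals. Let $\mathcal C_n$ be the set of stationary laws $Q_{\tau,G}$ of accepted models.

**THEOREM 2.** (a) *For all $n$, all $\vartheta\in\Theta$ and all $F\in\mathcal F$,*
$$P(Q_{\vartheta,F}\in\mathcal C_n)\ge1-\alpha .$$

(b) *Let $\vartheta\in\Theta$, let $F\in\mathcal F$ be continuous, and let (A) or (B) hold. Then*
$$\sup_{Q\in\mathcal C_n}\|Q-Q_{\vartheta,F}\|=O_p(n^{-1/2}).$$
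*In particular, this holds whenever $\vartheta$ has an autoregressive part and $F\in\mathcal F$ has a density.*

The supremum over an empty set is read as zero. Part (b) rests on two deterministic lemmas about models $(\tau,G)\in\Theta\times\mathcal F$ with
$$\|\Gamma(\cdot,\tau)-\Gamma_G\|_w\le\eta. \tag{4.2}$$
Write $\varphi=\varphi_F$ and $d=d(\tau)$. Since the stationary density can be very rough, the bound $d\le C\eta$ is not enough. The first lemma shows in addition that $d$ is much smaller if $\varphi$ is large at high frequencies.

**LEMMA 8.** *Let $F\in\mathcal F$ be continuous. There are $d_0\in(0,1]$ and $C$ such that (4.2) implies*
$$d\le C\eta,\qquad\text{and}\qquad|\varphi(u)|\,|u|\,d\le C\eta\,w(u)\quad\text{if }|u|d\le d_0, \tag{4.3}$$
$$|\varphi_G(u)|\le|\varphi(u)|+\eta\,w(u), \tag{4.4}$$
$$|\varphi_G(u)-\varphi(u)|+|\varphi_G'(u)-\varphi'(u)|\le C\big(\eta\,w(u)+d|u|\big). \tag{4.5}$$

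**LEMMA 9.** *Let $F\in\mathcal F$ be continuous, let $\vartheta$ have an autoregressive part, and let $0<\sigma_0\le\sigma(\vartheta,F)$. There are $\eta_0>0$ and $C$ such that (4.2) with $0<\eta\le\eta_0$, together with $\sigma(\tau,G)\ge\sigma_0$, implies*
$$\|Q_{\tau,G}-Q_{\vartheta,F}\|\le C\eta .$$

**PROOF OF THEOREM 2.** (a) We check (4.1) at $(\vartheta,F)$ with $y=Y$. The distribution $\bar F=\hat F_{\vartheta,Y}$ is the empirical distribution of the innovations. Jensen's inequality gives $E|\varphi_{\bar F}(u)|^2\ge|\varphi(u)|^2$ for every $u$. Hence $ED(t,\vartheta,\bar F)\le D(t,\vartheta,F)$ for every $t$, and so
$$E\,\sigma(\vartheta,\bar F)\le\sigma(\vartheta,F).$$
By Markov's inequality, the second condition in (4.1) fails with probability at most $\alpha/3$. This includes the case $\sigma(\vartheta,F)=0$, in which $\sigma(\vartheta,\bar F)=0$ almost surely. Since $\Gamma(\cdot,\vartheta)=\Gamma_F$, Lemma 6 shows that the first condition fails on $\{|Y|\le y_0\}$ with probability at most $\alpha/3$. The event $|Y|>y_0$ accounts for the last third.

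(b) By Lemma 6, with probability at least $1-C_0/M$ all accepted models satisfy (4.2) with $\eta=(M+3C_0/\alpha)n^{-1/2}$. By Lemma 8, for large $n$ they then have $\tau\in\Theta_1$, and $G$ lies in any prescribed weak neighborhood of $F$.

Under (A), Lemma 7 and (4.1) give $\sigma(\tau,G)\ge\alpha\sigma_1/3$ for all of them, outside an event of vanishing probability. Under (B), Lemma 5(a) gives a positive lower bound. In both cases $\sigma(\vartheta,F)>0$ by Theorem 1. Apply Lemma 9 and let $M$ grow. □

**PROOF OF LEMMA 8.** Let $\Delta=\varepsilon_0(\tau)-\varepsilon_0$. It is a function of the innovations before time zero, and $E\Delta^4\le Cd^4$ by (2.1). For $s\ge1$ put
$$\gamma_s=\operatorname{Cov}(\varepsilon_0(\tau),\varepsilon_{-s}(\tau))=\operatorname{Cov}(\Delta,\varepsilon_{-s}(\tau)),\qquad\gamma^*=\max_{1\le s\le m}|\gamma_s| .$$
The filter $B_\tau A_\vartheta$ turns $\varepsilon_l(\tau)$ into a linear combination of $\varepsilon_l,\dots,\varepsilon_{l-m}$. Hence $B_\tau(z)A_\vartheta(z)\sum_{s\ge1}\gamma_sz^s$ is a polynomial of degree at most $m$, and $|\gamma_s|\le C\gamma^*$ for all $s\ge1$. Since $\Delta=-\sum_{s\ge1}\tilde c_s(\tau)\varepsilon_{-s}(\tau)$, we get
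$$d^2\operatorname{Var}\varepsilon_0=\operatorname{Cov}(\varepsilon_0(\tau),\Delta)=-\sum_{s\ge1}\tilde c_s(\tau)\gamma_s\le Cd\gamma^* .$$
Thus $\gamma^*\ge cd$.

For $1\le s\le m$, independence and a Taylor expansion give
$$\operatorname{Cov}\big(e^{\mathrm iu\varepsilon_0(\tau)},\varepsilon_{-s}(\tau)\big)=\varphi(u)\big(\mathrm iu\gamma_s+O(u^2d^2)\big).$$
The left-hand side is a polynomial in the bounded entries of $\Gamma(u,\tau)$ and $\Gamma(0,\tau)$. The same polynomial vanishes for $\Gamma_G$. By (4.2), its modulus is therefore at most $C\eta w(u)$. Choosing $s$ with $|\gamma_s|=\gamma^*$ and $d_0$ small gives the second part of (4.3). The first part follows on taking a small fixed $u$, because $d$ is bounded on $\Theta$.

The first entry of $\Gamma(u,\tau)$ is $\varphi(u)Ee^{\mathrm iu\Delta}$, which gives (4.4). The first two entries differ from $\varphi(u)$ and $-\mathrm i\varphi'(u)$ by at most $Cd(1+|u|)$, which gives (4.5). □

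**PROOF OF LEMMA 9.** Take $\beta$, $\delta_0$ and $\mathcal U$ from Lemma 3, and set $\delta=\min(\delta_0,L^{-6/\beta})$. By Lemma 8 we can choose $\eta_0$ so that $\tau\in\Theta_1$ and $G\in\mathcal U$. Put $\bar\Psi=\Psi_{\vartheta,F}+\Psi_{\tau,G}$ and
$$\Lambda(t)=(1+|t|)^\beta\,\bar\Psi(t)+(1+|t|)^{-2}.$$
By Lemma 3, the supremum and the integral of $\Lambda$ are at most $C$. We show that $h=\psi_{\tau,G}-\psi_{\vartheta,F}$ satisfies
$$|h(t)|+|h'(t)|\le C\eta\,\Lambda(t). \tag{4.6}$$
This suffices. The difference of the two densities has sup-norm at most $\|h\|_1$ by Fourier inversion. Its $L_1$-norm is at most $C(\|h\|_2+\|h'\|_2)$ by the Cauchy–Schwarz inequality and Plancherel's theorem.

Let $x_j(t)=\varphi(a_j(\vartheta)t)$ and $\tilde x_j(t)=\varphi_G(a_j(\tau)t)$. Then $\sum_j(|x_j'|+|\tilde x_j'|)\le C$. Integrating (4.5) shows that $|\varphi_G(u)-\varphi(u)|\le C\eta|u|$ for $|u|\le1$. Together with (2.1), (4.3), (4.5) and the boundedness of $\varphi'$ and $\varphi''$, this gives
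$$S(t):=\sum_{j\ge0}\big(|x_j-\tilde x_j|+|x_j'-\tilde x_j'|\big)\le C\big(\eta\log^5(e+|t|)+d|t|\big). \tag{4.7}$$

Suppose $S(t)\le1$. Consider a product over all indices but at most two, whose $j$-th factor is $x_j$ or $\tilde x_j$. Its modulus is at most
$$\delta^{-2}\prod_j\big((|x_j|\vee\delta)+|x_j-\tilde x_j|\big)\le\delta^{-2}e^{1/\delta}\,\Psi_{\vartheta,F}.$$
The product rule and telescoping then yield $|h|+|h'|\le CS\,\Psi_{\vartheta,F}$. If $S(t)>1$, we bound each of the two characteristic functions, and its derivative, by a multiple of its own majorant. In both cases
$$|h|+|h'|\le C\min(1,S)\,\bar\Psi. \tag{4.8}$$

Let $t_0$ be a large constant. By (4.7) and (4.8), inequality (4.6) holds if $|t|\le t_0$, if $d|t|\le\eta|t|^\beta$, or if $\eta|t|^\beta\ge1$. There remains the case
$$|t|>t_0,\qquad\eta|t|^\beta<\min(1,d|t|).$$
Put $U=d_0\eta|t|^\beta/d$. Then $U\le|t|$ and $Ud\le d_0$. For $U|t|^{-\beta/2}\le|u|\le U$, relations (4.3) and (4.4) give
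$$|\varphi(u)|+|\varphi_G(u)|\le Cw(t)|t|^{-\beta/2}\le\delta,$$
provided $t_0$ is large enough. By Lemma 1, this range of $|u|$ contains at least $(\beta/2)\log_L|t|-2$ of the numbers $|a_j(\vartheta)t|$, and at least that many of the numbers $|a_j(\tau)t|$. By the choice of $\delta$, we obtain $\bar\Psi(t)\le2\delta^{-2}|t|^{-3}$. As $S(t)\le C\eta|t|$, inequality (4.6) holds in this case as well. □

Lemma 9 also yields a point estimator. Let $(\hat\tau,\hat G)$ minimize, up to a factor two,
$$\frac{1+n^{1/2}\|\hat\Gamma(\cdot,\tau,0)-\Gamma_G\|_w}{\sigma(\tau,G)}$$
over $\Theta\times\mathcal F$, and put $\hat Q=Q_{\hat\tau,\hat G}$.

**COROLLARY 1.** *Let $F\in\mathcal F$ be continuous, and suppose that (A) holds or that $\vartheta$ is non-resonant. Then $\|\hat Q-Q_{\vartheta,F}\|=O_p(n^{-1/2})$. In particular, if $p\ge1$, then for all $\vartheta\in\Theta$ outside one null set this rate holds for every continuous $F\in\mathcal F$.*

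**PROOF.** By Theorem 1 and Lemma 6, the criterion is $O_p(1)$ at the true model. Since $\sigma\le1$, both its numerator at $(\hat\tau,\hat G)$ and $1/\sigma(\hat\tau,\hat G)$ are $O_p(1)$. Apply Lemmas 6 and 9. □

**REMARK 2.** A band is obtained as the envelope of the densities in $\mathcal C_n$. It is declared uninformative if some member has no density in $C_0(\mathbb R)$. Under the conditions of Theorem 2(b), this happens with probability tending to zero. Rejecting when $\mathcal C_n$ has no singular member therefore gives a test of singularity of the stationary law. It has level $\alpha$ over $\Theta\times\mathcal F$ for every $n$, and it is consistent under those conditions. □

**REMARK 3.** Theorem 2 determines the attainable rate but does not supply an algorithm. The sets involve all frequencies and treat the observations as exact real numbers. We make no claim about optimal constants, and the constant in part (b) depends on the true model. □

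## 5. Optimality of the confidence sets

The last theorem shows that the autoregressive part cannot be dispensed with and that the rate cannot be improved. Part (a) adapts the argument for independent data; see Donoho (1988).

**THEOREM 3.** *Let $\alpha<1/2$, let $\vartheta\in\Theta$, and let $F$ have a density and a fourth moment less than $K$. Let $\mathcal D_n$ be any confidence sets for the stationary law with coverage at least $1-\alpha$ over $\{\vartheta\}\times\mathcal F$.*

(a) *If $\vartheta$ has no autoregressive part, then for every $n$ the set $\mathcal D_n$ contains two mutually singular laws with probability at least $1-2\alpha$ under $(\vartheta,F)$.*

(b) *For every $\vartheta$, the total variation diameter of $\mathcal D_n$ is not $o_p(n^{-1/2})$ under $(\vartheta,F)$.*

**PROOF.** (a) The observations are functions of $n+q$ innovations. Let $G$ be the empirical distribution of $N$ independent draws from $F$. Then $Q_{\vartheta,G}$ is discrete, and $G\in\mathcal F$ with probability tending to one as $N\to\infty$. Averaged over $G$, the law of $n+q$ draws from $G$ is within total variation distance $(n+q)^2/N$ of the law of $n+q$ draws from $F$. Letting $N\to\infty$, we find that under $(\vartheta,F)$ the set $\mathcal D_n$ contains a discrete law with probability at least $1-\alpha$. It also contains the continuous law $Q_{\vartheta,F}$ with probability at least $1-\alpha$.

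(b) Choose a bounded function $h$ with $\int h\,dF=0$ and $\int xh(x)\,F(dx)\ne0$. Put $dG_n=(1+n^{-1/2}h)\,dF$. Then $G_n\in\mathcal F$ for large $n$. With $\chi(u)=\int e^{\mathrm iux}h(x)\,F(dx)$ and $a_j=a_j(\vartheta)$, we have for small $t$
$$\frac{\psi_{\vartheta,G_n}(t)}{\psi_{\vartheta,F}(t)}=1+n^{-1/2}\sum_j\frac{\chi(a_jt)}{\varphi(a_jt)}+O(n^{-1}).$$
Since $\sum a_j=B_\vartheta(1)/A_\vartheta(1)\ne0$, the sum is nonzero for small $t\neq0$. So the two stationary laws are at least $cn^{-1/2}$ apart in total variation.

The innovation $\varepsilon_{-j}$ enters $(X_1,X_2,\dots)$ through the vector $v_j=(a_{j+l})_{l\ge1}$. By (1.1), all $v_j$ lie in the span of $v_0,\dots,v_m$. Moreover $\sum_{j\ge n}v_j\varepsilon_{-j}$ tends to zero in probability. Omitting the innovations up to time $-n$ therefore amounts to shifting $\varepsilon_0,\dots,\varepsilon_{-m}$ by amounts that are $o_p(1)$ and independent of the remaining innovations. By the continuity of translations in $L_1$, this changes the law of the data by $o(1)$ in total variation, both under $F$ and under $G_n$.

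The laws of the remaining $2n$ innovations are within total variation distance $(\exp(2\int h^2dF)-1)^{1/2}$. After scaling $h$, this is less than $1-2\alpha$. Under $(\vartheta,F)$ the set $\mathcal D_n$ then contains both stationary laws with probability bounded away from zero. □
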